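# Minimax predictive densities for linear regression models under α-divergence loss: the size of the Stein effect due to unknown variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictive density estimation in a normal linear model with unknown variance under $\alpha$-divergence loss, $-1\le\alpha\le1$. Maruyama and Strawderman showed that for $\alpha=1$ the best equivariant density is inadmissible even when the mean has dimension one or two. We ask how much a minimax density can gain, and find the answer, with sharp constants, as the sample size $n$ grows. On a ball of bounded signal-to-noise ratio the largest guaranteed gain is $n^{-2}$ times an eigenvalue associated with hyperbolic space. In every dimension this eigenvalue decays only like the inverse squared logarithm of the radius. When the mean is zero, the largest gain has order $n^{-3/2}\sqrt{\log n}$ in dimension one and $\log\log n/(n\log n)$ in dimension two, against $O(n^{-2})$ for the Maruyama–Strawderman rules. None of the constants depends on $\alpha$. The densities attaining them are exactly minimax for all large $n$.

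## 1. Introduction

Consider independent vectors
$$
y\sim N_n(X\beta,\sigma^2I_n),\qquad \tilde y\sim N_m(\tilde X\beta,\sigma^2I_m),
$$
where $X$ is $n\times k$ of rank $k<n$ and $\tilde X$ is $m\times k$ of rank $l=\min(k,m)$. Both $\beta$ and $\sigma^2$ are unknown. Having observed $y$, we estimate the density $p$ of $\tilde y$ by a density $q$. With $b=(1-\alpha)/2$, the loss is
$$
D_\alpha(q,p)=\frac1{b(1-b)}\Big(1-\int q^{1-b}p^{b}\Big),\qquad -1<\alpha<1,
$$
with the limiting cases $D_{-1}=\int p\log(p/q)$ and $D_1=\int q\log(q/p)$.

Corcuera and Giummolè (1999) gave the Bayes rules for these losses. The Bayes rule $\hat p_U$ for the right invariant prior is best equivariant and has constant risk. It is minimax by the Hunt–Stein theorem; see Liang and Barron (2004) for $\alpha=-1$. When $\sigma^2$ is known, the corresponding rule can be improved for $l\ge3$ (Komaki, 2001; George, Liang and Xu, 2006; Maruyama and Ohnishi, 2016). For $l\le2$ it is admissible under $D_{\pm1}$ (see Brown, George and Xu, 2008).

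Unknown variance changes this picture. Kato (2009) improved on $\hat p_U$ under $D_{-1}$ in dimension at least three. Maruyama and Strawderman (2012), cited below as MS, found generalized Bayes improvements under $D_1$ in every dimension. Boisbunon and Maruyama (2014) obtained low-dimensional improvements under $D_{-1}$. Komaki (2006, 2007) constructed asymptotic improvements from superharmonic functions on the model manifold, which is a hyperbolic space. As Komaki (2006) points out, such risk expansions need not be uniform in the parameter, so they do not imply minimaxity.

The MS rules shrink the mean even when $l\le2$. This must increase the risk of the mean somewhere, and the increase is paid for by a better variance estimate. It is natural to ask how much can be bought in this way.

**Problem.** Among all minimax predictive densities, what is the largest reduction of risk that can be guaranteed on a given set of values of $\tilde X\beta/\sigma$? Does it depend on $\alpha$?

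We solve this problem asymptotically for three kinds of sets: balls of fixed signal-to-noise ratio, balls of a fixed number of standard errors, and the null hypothesis $\tilde X\beta=0$. The last two are treated for $l\le2$, where the effect is due entirely to the unknown variance. For example, suppose one observation is predicted from a sample of size $n$ from $N(\theta,\sigma^2)$. For every $\alpha$, the largest gain that a minimax rule can guarantee at $\theta=0$, for all $\sigma$, is asymptotically
$$
\frac{4\pi}{\Gamma(1/4)^4}\,\frac{\sqrt{\log n}}{n^{3/2}} .
$$
We know of no earlier determination of even the order of this quantity.

Several ideas come from earlier work. The link between risk and Dirichlet forms is due to Brown (1971), and its use in second-order problems to Bickel (1981) and Levit (1982). Our differential operator is the scale-invariant reduction of the one in Komaki's work. Hodges and Lehmann (1952) and Bickel (1983) studied how a gain at favoured parameter values can be bought with an increase of the maximum risk. Bickel's treatment of small increases, with known variance, is the closest precedent for the logarithmic factor above. Here no increase is allowed. Rukhin (1987) asked how large the improvement can be for the variance alone.

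Section 2 sets up the canonical form. Section 3 gives an upper bound valid for all minimax rules and a uniform risk formula for a class of rules. Section 4 states the main results, and Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2. A canonical form

We use the canonical form of MS, Section 2. Put $\nu=n-k$. The independent sufficient statistics and the future observation are
$$
V\sim N_l(\theta,\sigma^2D),\quad V_*\sim N_{k-l}(\mu,\sigma^2I),\quad S\sim\sigma^2\chi^2_\nu,\qquad \tilde Y\sim N_m(Q\theta,\sigma^2I).
$$
Here $Q'Q=I_l$, $Q\theta=\tilde X\beta$, and $D=\operatorname{diag}(d_1,\dots,d_l)$ contains the nonzero eigenvalues of $\tilde X(X'X)^{-1}\tilde X'$. Throughout we assume
$$
k,\ m,\ \alpha\text{ are fixed, and }nD\text{ converges to a positive definite matrix.}\tag{AS}
$$
This holds if $\tilde X$ is fixed and $X'X/n$ has a positive definite limit.

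We measure the mean on two scales:
$$
x=D^{-1/2}\theta/\sigma,\qquad \omega=L^{-1}x,\qquad L=\nu(2D/m)^{1/2}.
$$
Thus $x$ counts standard errors. The entries of $L$ have order $\sqrt n$, so $\omega$ is a signal-to-noise ratio.

The *gain* $G$ of a rule is the risk of $\hat p_U$ minus the risk of that rule. A rule is minimax exactly when $G\ge0$ everywhere. For $K\subset\mathbb R^l$ define
$$
\mathcal G_n(K)=\sup_{\text{rules with }G\ge0}\ \ \inf_{x\in K,\ \mu,\ \sigma}G .
$$

Let
$$
z=\frac{D^{-1/2}V}{\sqrt{S/\nu}},\qquad t=\frac{\tilde Y-QV}{\sqrt{S/\nu}} .
$$
By Theorems 3.1 and 3.2 of MS, $\hat p_U$ assigns to $t$ a fixed density $q_0$. For $b>0$ it is the multivariate Student density with $\nu/b$ degrees of freedom and scale matrix $\Sigma=I+bQDQ'$. For $b=0$ it is standard normal. The constant risk of $\hat p_U$ is $O(1/n)$.

**Lemma 2.1.** *The supremum defining $\mathcal G_n(K)$ is unchanged if it is restricted to rules that assign to $t$ a density $q(t\mid z)$.*

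*Proof.* See Appendix A.1.

For such a rule, write $z=(x+\zeta)/r$, where $\zeta\sim N_l(0,I)$ and $\nu r^2\sim\chi^2_\nu$ are independent. Let $\phi$ denote a standard normal density. Given $(\zeta,r)$, the true density of $t$ is
$$
p(t)=r^m\phi(rt+QD^{1/2}\zeta),
$$
and the gain depends only on $x$:
$$
G(x)=E\big[D_\alpha(q_0,p)-D_\alpha(q(\cdot\mid z),p)\big].\tag{2.1}
$$

Constants $c,C>0$ may depend on fixed tuning parameters, but never on $n$, on the point $x$ or on the rule. We write $\langle x\rangle=1+|x|$ and call a positive function $H$ *moderate* if $|\nabla\log H|\le C/\langle x\rangle$. Integrating along segments shows that a moderate function satisfies
$$
\{H(rx+\zeta)/H(x)\}^{\pm1}\le\{(r+1/r)\langle\zeta\rangle\}^{C}.\tag{2.2}
$$
Every fixed moment of the right side is bounded for large $n$. We use this with Hölder's inequality to move moderate functions outside expectations.

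## 3. Two risk inequalities

For functions of $\omega\in\mathbb R^l$ define
$$
\mathcal Du=\omega'\nabla u+\tfrac l2u,\qquad \mathcal L=\Delta+\mathcal D^2,\qquad
\mathcal E(u)=\int\{|\nabla u|^2+(\mathcal Du)^2\}\,d\omega .
$$
The operator $\mathcal L-l^2/4$ is the Laplacian of $(l+1)$-dimensional hyperbolic space acting on dilation-invariant functions. The operator $\mathcal D$ is antisymmetric and has the same form in the coordinate $x$. Regarding $u$ as a function of $x$ or of $\omega$ as needed, put
$$
\mathcal E_n(u)=\int\Big\{2\nabla_x u'D\nabla_x u+\frac m{\nu^2}(\mathcal Du)^2\Big\}dx=\frac{m\det L}{\nu^2}\,\mathcal E(u).
$$

### 3.1. An upper bound for minimax rules

Let $\phi_P$ be the $N_l(0,P)$ density, where $P=(I+bD)^{-1}$.

**Proposition 3.1.** *Let $R=R_n\to\infty$ with $R\le\sqrt n$, and let $\varsigma=\varsigma_n\to0$. Let $u=u_n$ be square integrable with locally Lipschitz gradient, and suppose that*
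$$
u(0)=1,\qquad 0<u\le C,\qquad |\nabla_x^i\log u|\le C(R+|x|)^{-i}\quad(i=1,2).
$$
*Let $w_1$ be a finite signed measure such that, for every $N$,*
$$
|\nabla^i(w_1*\phi_P)(x)|\le C_N\,\varsigma\,\langle x\rangle^{-N}\quad(i=0,1).
$$
*Put $\mathcal N_n=n^{-2}\int u^2(\sqrt n+|x|)^2(R+|x|)^{-2}dx$, and assume $\mathcal N_n/R+\varsigma^2/n=o(\mathcal E_n(u))$. Then, uniformly over minimax rules $q(t\mid z)$ and over such $w_1$,*
$$
\int Gu^2\,dx+\int G\,dw_1\le(1+o(1))\,\mathcal E_n(u).
$$

*Proof.* See Appendix A.2.

The measure $w_1$ may have atoms and either sign. This is what lets us bound $G$ at a single point.

### 3.2. A class of predictive densities

Given $f:\mathbb R^l\to\mathbb R^l$ and $h:\mathbb R^l\to\mathbb R$, let $q=q_0(1+g)$, where
$$
g(z,t)=1\{|t|\le\log n\}\Big\{f(z)'D^{1/2}Q't+h(z)\frac{|t|^2-m_n}{2\nu}\Big\}\tag{3.1}
$$
and $m_n$ is the mean of $|t|^2$ under $q_0$ given $|t|\le\log n$. The function $f$ moves the mean and $h$ changes the variance. Define
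$$
\mathcal A(f,h)=-\operatorname{div}(Df)+\frac m{2\nu^2}z'\nabla h,\qquad
\mathcal Q(f,h)=\frac12f'Df+\frac m{4\nu^2}h^2 .
$$

**Proposition 3.2.** *Let $H=H_n$ be moderate. Let $f,h$ be Lipschitz, with $|f|+|h|\le C$ and*
$$
|\nabla f|+|f|^2+n^{-1}\{h^2+(\sqrt n+|z|)|\nabla h|\}\le Cn^{1/4}H(z).\tag{3.2}
$$
*Then $q$ is a probability density for large $n$, and, uniformly in $x\in\mathbb R^l$,*
$$
G(x)=E\big[\{\mathcal A(f,h)-\mathcal Q(f,h)\}(z)\big]+o(H(x)/n).
$$

*Proof.* See Appendix A.3.

The remainder decays with $H$, so it can be absorbed by a positive main term on the whole parameter space. This gives exact minimaxity.

For a positive function $U$ of $\omega=L^{-1}z$, set $f_U=2\nabla_z\log U$ and $h_U=-2\mathcal DU/U$. Write $\mathcal A_U$ and $\mathcal Q_U$ for the corresponding expressions. Differentiation gives
$$
\mathcal A_U-\mathcal Q_U=-\frac m{\nu^2}\frac{\mathcal LU}U,\qquad
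\mathcal Q_U=\frac m{\nu^2}\frac{|\nabla_\omega U|^2+(\mathcal DU)^2}{U^2}.\tag{3.3}
$$

## 4. The largest improvement under $D_\alpha$

### 4.1. Case i: bounded signal-to-noise ratio

Define
$$
\gamma_l(\rho)=\inf_u\ \mathcal E(u)\Big/\int_{|\omega|\le\rho}u^2\,d\omega,
$$
the infimum being over compactly supported Lipschitz functions. We need two radial functions:
$$
U_0=(1+|\omega|^2)^{-l/4}\,{}_2F_1\Big(\frac l4,\frac l4;1;\frac1{1+|\omega|^2}\Big),\qquad
\Phi_\gamma={}_2F_1\Big(\frac l4+\frac{i\sqrt\gamma}2,\frac l4-\frac{i\sqrt\gamma}2;\frac l2;-|\omega|^2\Big).
$$
Primes on these functions denote radial derivatives.

**Theorem 4.1.** *For every $l\ge1$, $\alpha\in[-1,1]$ and $\rho>0$,*
$$
\mathcal G_n(\{x:|L^{-1}x|\le\rho\})\sim\frac{m\,\gamma_l(\rho)}{n^2}.
$$
*The number $\gamma_l(\rho)$ is the smallest positive root $\gamma$ of $\Phi_\gamma'(\rho)/\Phi_\gamma(\rho)=U_0'(\rho)/U_0(\rho)$. In every dimension,*
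$$
\gamma_l(\rho)\sim\frac{\pi^2}{4\log^2\rho}\qquad(\rho\to\infty).
$$

*Proof.* See Appendix A.4.

The term $(\mathcal Du)^2$ in $\mathcal E$ is the contribution of the variance. Without it, the infimum would be zero for $l\le2$ and proportional to $\rho^{-2}$ for $l\ge3$. On large balls the unknown variance is therefore the main source of improvement in every dimension.

### 4.2. Case ii: near the null hypothesis

For $l\le2$ put
$$
c_n=\frac{8\pi^2}{\Gamma(1/4)^4}\frac{\sqrt{2md_1}}n\quad(l=1),\qquad\quad
c_n=\frac{8\pi\sqrt{d_1d_2}}{\log n}\quad(l=2).
$$

**Theorem 4.2.** *Let $l\in\{1,2\}$ and $\alpha\in[-1,1]$.*

*(a) If $K=\{|x|\le a\}$ with $a>0$ fixed, then $\mathcal G_n(K)\sim c_n/\operatorname{vol}(K)$.*

*(b) Under the null hypothesis $\tilde X\beta=0$,*
$$
\mathcal G_n(\{0\})\sim
\begin{cases}
\dfrac{4\pi}{\Gamma(1/4)^4}\,\dfrac{\sqrt{m\,d_1\log n}}{n},& l=1,\\[3mm]
\dfrac{\sqrt{d_1d_2}}2\,\dfrac{\log\log n}{\log n},& l=2.
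\end{cases}
$$

*Proof.* See Appendix A.5.

Thus $c_n$ is the total gain available near the null. Part (b) determines how tightly that total can be concentrated. In both theorems the lower bounds are attained by densities of the form (3.1).

**Remark 4.1.** The rules in Theorem 4.1 of MS gain only $O(n^{-2})$ at the null. They have $\hat\theta_i=(1-\tau/c_i)V_i$ with $c_i\ge1$, and $\hat\sigma^2=(1-\tau)S/\nu$. Their conditions imply that $\tau$ and $S\,\partial\tau/\partial S$ lie in $[0,\tau_0]$, where $\tau_0=4\operatorname{tr}D/m$. At $\theta=0$ the mean part of the gain is at most $\tau_0\operatorname{tr}D$. The variance part is at most
$$
\frac m2E[\tau(r^2-1)]=\frac m\nu E\Big[S\frac{\partial\tau}{\partial S}\Big]\le\frac{m\tau_0}\nu .
$$
Under $D_1$, normal rules that keep $\hat\theta=V$ and change only the variance estimate, as in Stein (1964), also guarantee at most $O(n^{-2})$. Indeed, knowing $\theta=0$ changes the minimax entropy risk only from its value for $\nu$ degrees of freedom to its value for $\nu+l$. The larger orders in Theorem 4.2 thus require moving a mean estimate that is admissible on its own.

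**Remark 4.2.** For $l\ge3$ we have $\mathcal G_n(\{0\})\asymp1/n$. The upper bound is the risk of $\hat p_U$. For the lower bound, apply Proposition 3.2 with $h=0$, $H=\langle z\rangle^{-2}$ and $Df=-cz/\{n(1+|z|^2)\}$ for small $c$. The fraction of the risk that can be removed at the null therefore has order $\sqrt{(\log n)/n}$ for $l=1$, order $\log\log n/\log n$ for $l=2$, and order $1$ for $l\ge3$.

## 5. Concluding remarks

MS asked how far the Stein effect is robust to the choice of $\alpha$. Under (AS), its maximal size is the same for all $\alpha\in[-1,1]$, including the leading constant. In particular, $\hat p_U$ is inadmissible for all large $n$, for each such $\alpha$ and in each dimension.

The results are asymptotic, and we make no claim about their accuracy at moderate $n$, especially for $l=2$. The densities (3.1) are not Bayes rules. It would be useful to have priors attaining the same constants.

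Our guarantees are uniform in $\mu$, which is why $V_*$ drops out. When $m<k$, the largest gain under the smaller hypothesis $\beta=0$ remains open. So does the case in which $D$ stays fixed as $\nu\to\infty$.

## Appendix A

### A.1. Proof of Lemma 2.1

Regard a rule as a Markov kernel from the sample space to the one-point compactification of $\mathbb R^m$, modulo null sets. These kernels form a convex weak-$*$ compact set. Extend $D_\alpha$ to measures in the usual way: singular mass is ignored for $\alpha<1$ and has infinite loss for $\alpha=1$. By the variational representation of an $f$-divergence, the risk at each parameter is convex and lower semicontinuous.

Suppose some rule has $G\ge0$ everywhere and $G\ge c$ whenever $x\in K$. The kernels with these two properties then form a nonempty compact convex set. This set is preserved by translations of $V_*$ and by the scale changes
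$$
(V,V_*,S,\tilde Y)\mapsto(aV,aV_*,a^2S,a\tilde Y),
$$
all of which act affinely and continuously. Apply the Markov–Kakutani theorem first to the translations, and then to the scale changes acting on their fixed points. This gives an almost equivariant kernel.

By Fubini's theorem, the kernel has a version in which the law assigned to $t$ depends only on the maximal invariant $z$. Any singular mass can be replaced by absolutely continuous mass without increasing the loss. ∎

### A.2. Proof of Proposition 3.1

**Step 1: an exact bound.** Put $w=u^2dx+w_1$. Let $\nu\bar r^2\sim\chi^2_{\nu+bm}$, and define
$$
W(z)=E\big[\bar r^{\,l}(w*\phi_P)(\bar rz)\big].
$$
Step 2 shows that $W>0$ for large $n$.

Suppose first that $b>0$, and put
$$
\kappa=(1+b\,t'\Sigma^{-1}t/\nu)^{-1/2},\qquad \eta=PD^{1/2}Q't .
$$
Weight the law of $(\zeta,r)$ by $p(t)^b$ and complete the square. Under the normalized weighted law, $r$ is distributed as $\kappa\bar r$, and $\zeta\mid r\sim N(-br\eta,P)$. The normalizing factor is proportional to $\kappa^{\nu+bm}$, as is $q_0(t)^b$. Hence
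$$
A=E\{p(t)/q_0(t)\}^b\tag{A.1}
$$
does not depend on $t$. Integrating against $q_0$ shows that $A\le1$.

Given $x$ and $r$, the density of $z$ is $r^l\phi(rz-x)$. With $\zeta=rz-x$ in $p$, we therefore have
$$
\int E_r\big[r^l\phi(rz-x)(p/q_0)^b\big]\,w(dx)=A\kappa^lW(\kappa(z+b\eta))=A\,W(z)\,e^{bg_z(t)},
$$
where the last equality defines $g_z$.

Write $\lambda=q/q_0$. For $0<b<1$, (2.1) becomes
$$
\int G\,dw=\frac A{b(1-b)}\int W(z)\int q_0(\lambda^{1-b}-1)e^{bg_z}\,dt\,dz .
$$
For $b=1$, replace $(\lambda^{1-b}-1)/(1-b)$ by $\log\lambda$.

For $b=0$, define instead
$$
g_z(t)=\eta'\nabla\log W-\frac{|t|^2}{2\nu}(l+z'\nabla\log W).
$$
In this case $\log(p/q_0)$ equals $-r\,t'QD^{1/2}\zeta-(r^2-1)|t|^2/2$ plus a term free of $t$. The chi-square identity $E[(r^2-1)F(r)]=\nu^{-1}E[rF'(r)]$ then gives
$$
\int G\,dw=\int W(z)\Big\{\int(q-q_0)g_z\,dt-\int q\log\lambda\,dt\Big\}dz .
$$
The interchanges of integrals are valid because $w$ has finite total variation and both risks are bounded. For $b=1$, note also that $\int p|\log(p/q)|\le D_{-1}(q,p)+2$. For $b=0$, finite risk implies that $q(\cdot\mid z)$ has finite entropy and second moments for almost every $z$.

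Let $E_0$ denote expectation under $q_0$. Hölder's inequality for $0<b<1$, and Gibbs' inequality for $b=0,1$, give
$$
\int G\,dw\le\int W(z)J_b(g_z)\,dz,\qquad J_b(g)=\frac{(E_0e^g)^b-E_0e^{bg}}{b(1-b)}\ge0 .\tag{A.2}
$$
Here $J_0=\log E_0e^g-E_0g$ and $J_1=E_0ge^g-E_0e^g\log E_0e^g$. In all cases, Taylor expansion gives
$$
J_b(g)=\tfrac12\operatorname{Var}_0(g)+O(E_0|g|^3e^{|g|})\tag{A.3}
$$
whenever the last expectation is at most one.

**Step 2: the function $W$.** The contribution of $u^2$ to $W$ is $E[\bar r^{\,l}u^2(\bar rz+\bar\zeta)]$, where $\bar\zeta\sim N(0,P)$. Since $R\le\sqrt n$, the displacement $\bar rz+\bar\zeta-z$ has size $O((R+|z|)/R)$ in every fixed $L^p$ norm.

By the mean value theorem and (2.2), this contribution is $u^2(1+O(1/R))$. Its gradient is $\nabla u^2+O(u^2/\{R(R+|z|)\})$.

The contribution of $w_1$ and its gradient are $O(\varsigma\langle z\rangle^{-N})$, while $u\ge c\langle z\rangle^{-C}$. Taking $N$ large gives, uniformly in $z$,
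$$
W=(1+o(1))u^2,\qquad \nabla\log W=2\nabla\log u+O(\vartheta),\qquad
\vartheta=\frac1{R(R+|z|)}+\frac{\varsigma}{\langle z\rangle^{l+2}} .\tag{A.4}
$$

**Step 3: expansion of $g_z$.** Put
$$
g_z^0(t)=2t'QD^{1/2}\nabla\log u(z)-\frac{|t|^2}\nu\frac{\mathcal Du}{u}(z).
$$
We claim that
$$
|g_z^0|\le C\langle t\rangle^2\frac{\sqrt n+|z|}{n(R+|z|)},\qquad
|g_z-g^0_z|\le C\langle t\rangle^C\,\frac{\sqrt n+|z|}{n}\,\vartheta(z).\tag{A.5}
$$
The first bound follows from the assumptions on $u$. For $b=0$ the second follows from (A.4).

For $b>0$, use the path $z_s=\kappa^s(z+sb\eta)$ to write
$$
g_z=\int_0^1\Big[\frac{\log\kappa}b\{l+z_s'\nabla\log W(z_s)\}+\kappa^s\eta'\nabla\log W(z_s)\Big]ds .
$$
Along this path,
$$
\frac{\log\kappa}b=-\frac{|t|^2}{2\nu}+O\Big(\frac{\langle t\rangle^4}{n^2}\Big),\qquad
\kappa^s\eta=D^{1/2}Q't+O\Big(\frac{\langle t\rangle^3}{n^{3/2}}\Big),\qquad
|z_s-z|\le C\langle t\rangle^2\frac{R+|z|}R .
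$$
Moderate functions change by a factor of at most $C\langle t\rangle^C$ between $z$ and $z_s$. Thus (A.4) and the bound on $\nabla^2\log u$ give
$$
\nabla\log W(z_s)=2\nabla\log u(z)+O(\langle t\rangle^C\vartheta(z)).
$$
Substitution proves (A.5).

By (A.4), $W$ is moderate, so $e^{|g_z|}\le C\langle t\rangle^C$ when $b>0$. When $b=0$, we have $|g_z|\le Cn^{-1/2}\langle t\rangle^2$ and $q_0$ is normal. Fixed moments of $q_0$ are bounded for large $n$.

Apart from the powers of $\langle t\rangle$, both bounds in (A.5) are $O(n^{-1/2})$ uniformly in $z$. Hence the remainder in (A.3), integrated against $W$, is $O(n^{-1/2}(\mathcal N_n+\varsigma^2/n))$.

Under $q_0$, the variables $t$ and $|t|^2$ are uncorrelated, with $\operatorname{Cov}_0t=I+O(1/n)$ and $\operatorname{Var}_0|t|^2=2m+O(1/n)$. Therefore
$$
\tfrac12\int W\operatorname{Var}_0(g_z^0)\,dz=(1+o(1))\mathcal E_n(u),\qquad
\int W\,E_0(g_z-g_z^0)^2dz\le C\Big(\frac{\mathcal N_n}{R^2}+\frac{\varsigma^2}n\Big).
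$$
The proposition follows from (A.2), (A.3) and the triangle inequality in $L^2$. ∎

### A.3. Proof of Proposition 3.2

We have $\int q_0g\,dt=0$ and $|g|\le Cn^{-1/2}\log^2n$, so $\lambda=1+g$ is positive for large $n$.

For $b>0$, with $A$ as in (A.1), define
$$
j=\frac{\lambda^{1-b}-1}{1-b},\qquad T=\frac{(p/q_0)^b-A}b,\qquad \Psi=\frac Ab(\lambda-1-j),
$$
reading $j=\log\lambda$ when $b=1$. For $b=0$, define
$$
j=\lambda-1,\qquad T=\log(p/q_0)-E\log(p/q_0),\qquad \Psi=\lambda\log\lambda-\lambda+1 .
$$
In the last case $E\log(p/q_0)$ does not depend on $t$. Using $\int q_0(\lambda-1)=0$, we obtain in all cases
$$
G(x)=E\int q_0\,(jT-\Psi)\,dt,\qquad ET=0\ \text{ for every }t.\tag{A.6}
$$
The integrand vanishes for $|t|>\log n$.

Let $\|\cdot\|_p$ denote the $L^p$ norm in $(\zeta,r)$, and put
$$
T_0=-t'QD^{1/2}\zeta-\tfrac12(r^2-1)(|t|^2-m).
$$
For $|t|\le\log n$,
$$
\ell:=\log(p/q_0)=m\log r-\tfrac12(r^2-1)|t|^2-r\,t'QD^{1/2}\zeta-\tfrac12\zeta'D\zeta+O(n^{-1}\log^4n).
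$$
Consequently $\|\ell-T_0\|_2\le Cn^{-1}\log^4n$ and $\|\ell\|_8\le Cn^{-1/2}\log^2n$. The normal and chi-square moment generating functions give $Ee^{4\ell}\le C$. Since $|(e^{b\ell}-1)/b-\ell|\le\ell^2(1+e^\ell)$ and $ET_0=0$, it follows that
$$
\|T-T_0\|_2\le Cn^{-1}\log^4n,\qquad \|T\|_2\le Cn^{-1/2}\log^2n,\tag{A.7}
$$
and, for $b>0$, that $A=1+O(n^{-1}\log^4n)$.

**Quadratic terms.** We have $j=g+O(g^2)$ and $\Psi=\frac12g^2\{1+O(n^{-1/2}\log^2n)\}$. By (3.2), $g^2\le Cn^{-3/4}(\log^4n)H(z)$. Using (A.7) and (2.2),
$$
E\int q_0\{(j-g)T-\Psi\}\,dt=-E\,\mathcal Q(f,h)(z)+o(H(x)/n).
$$

**Linear term.** Integration over $t$ and (A.7) give
$$
\int q_0\,gT\,dt=f(z)'(-D\zeta+e_1)+h(z)\Big\{-\frac m{2\nu}(r^2-1)+e_2\Big\}.
$$
Here $e_1,e_2$ depend only on $(\zeta,r)$, with $\|e_1\|_2\le Cn^{-3/2}\log^4n$ and $\|e_2\|_2\le Cn^{-2}\log^4n$.

By (A.6), $Ee_2=0$. Also $T$ is unchanged under $(t,\zeta)\mapsto(-t,-\zeta)$, so $e_1$ is odd in $\zeta$ and $E[e_1\mid r]=0$. We may therefore subtract $f(x/r)$ from $f(z)$ in the term with $e_1$, and $h(x)$ from $h(z)$ in the term with $e_2$. By (3.2) and (2.2),
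$$
\|f(z)-f(x/r)\|_2\le Cn^{1/4}H(x),\qquad
\|h(z)-h(x)\|_2\le C\frac{n^{5/4}H(x)}{\sqrt n+|x|}\Big(1+\frac{|x|}{\sqrt n}\Big).
$$
Both remainder terms are thus $O(n^{-5/4}(\log^4n)H(x))$.

Finally, Stein's identity and the chi-square identity give
$$
E[f(z)'D\zeta]=E[r^{-1}\operatorname{div}(Df)(z)],\qquad E[(r^2-1)h(z)]=-\nu^{-1}E[z'\nabla h(z)].
$$
Replacing $r^{-1}$ by $1$ costs $O(n^{-5/4}H(x))$. The linear term is therefore $E\,\mathcal A(f,h)(z)+o(H(x)/n)$. ∎

### A.4. Proof of Theorem 4.1

**The eigenfunction.** For a radial function of $s=|\omega|^2$, the equation $\mathcal LU+\gamma U=0$ reads
$$
s(1+s)U_{ss}+\{l/2+(l/2+1)s\}U_s+(l^2/16+\gamma/4)U=0 .
$$
This is a hypergeometric equation. Its solution regular at zero is $\Phi_\gamma$. For $\gamma=0$, $U_0$ is a solution on $s>0$. It is positive and strictly decreasing, and near infinity it equals $|\omega|^{-l/2}$ times a power series in $|\omega|^{-2}$ with constant term one.

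By Pfaff's transformation,
$$
\frac{\Phi_0}{U_0}=\frac{{}_2F_1(l/4,l/4;l/2;s/(1+s))}{{}_2F_1(l/4,l/4;1;1/(1+s))},
$$
which is positive with positive derivative. Hence $\Phi_0'/\Phi_0>U_0'/U_0$ at $\rho$.

Let $\gamma$ increase from zero to the first Dirichlet eigenvalue of $-\mathcal L$ on the ball of radius $\rho$. Then $\Phi_\gamma$ stays positive on the ball, and $\Phi'_\gamma(\rho)/\Phi_\gamma(\rho)\to-\infty$. So the equation in the theorem has a root $\gamma$ in this interval.

Let $U_\rho$ equal $U_0$ outside the ball and the matching multiple of $\Phi_\gamma$ inside. It is positive, has Lipschitz gradient, and satisfies $-\mathcal LU_\rho=\gamma1\{|\omega|\le\rho\}U_\rho$. Integration by parts gives
$$
\mathcal E(U_\rho\varphi)=\gamma\int_{|\omega|\le\rho}U_\rho^2\varphi^2+\int U_\rho^2\{|\nabla\varphi|^2+(\omega'\nabla\varphi)^2\}\tag{A.8}
$$
for compactly supported Lipschitz $\varphi$. By truncation, (A.8) also holds for $\varphi=(1+|\omega|^2)^{-\delta}$, and the last integral is then $O(\delta)$. Thus $\gamma=\gamma_l(\rho)$. In particular the root in this interval is unique, and the infimum may be taken over radial functions.

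**Upper bound.** Apply Proposition 3.1 with $R=\sqrt n$, $w_1=0$ and $u=U_\rho(1+|\omega|^2)^{-\delta}/U_\rho(0)$. Here $\mathcal N_n\asymp\mathcal E_n(u)$, so its hypotheses hold. Since $G\ge0$,
$$
\Big(\inf_{|\omega|\le\rho}G\Big)\int_{|\omega|\le\rho}u^2\,d\omega\le(1+o(1))\frac m{\nu^2}\mathcal E(u).
$$
Let $n\to\infty$ and then $\delta\to0$, using (A.8).

**Lower bound.** Fix $\rho_1>\rho$, and put $U=U_{\rho_1}$ and $H=(\sqrt n+|z|)^{-2}$. The expansion at infinity gives
$$
|f_U|^2+|\nabla f_U|\le CH,\qquad |h_U|+(\sqrt n+|z|)|\nabla h_U|\le CnH .
$$
It also gives $\mathcal Q_U\ge cH/n$, since $\nabla U$ and $\mathcal DU$ never vanish together.

Take $(f,h)=(1-\delta)(f_U,h_U)$. By (3.3),
$$
\mathcal A-\mathcal Q=(1-\delta)\frac m{\nu^2}\gamma_l(\rho_1)1\{|L^{-1}z|\le\rho_1\}+\delta(1-\delta)\mathcal Q_U .
$$
The expectation of the last term absorbs the remainder in Proposition 3.2. For all large $n$ and all $x$, therefore,
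$$
G(x)\ge(1-\delta)\frac m{\nu^2}\gamma_l(\rho_1)\Pr(|L^{-1}z|\le\rho_1)\ge0 .
$$
The probability tends to one uniformly on $|L^{-1}x|\le\rho$. Dilating $u$ in the definition of $\gamma_l$ shows that $\gamma_l(\rho_1)\ge(\rho/\rho_1)^2\gamma_l(\rho)$. Now let $\rho_1\downarrow\rho$ and $\delta\downarrow0$.

**Large balls.** Put $M=\log\rho$ and $u=|\omega|^{-l/2}v(\log|\omega|)$. After cancelling the area of the unit sphere,
$$
\mathcal E(u)=\int\{v'^2+e^{-2s}(v'-lv/2)^2\}\,ds,\qquad \int_{|\omega|\le\rho}u^2=\int_{-\infty}^Mv^2\,ds .
$$
Take $v=0$ for $s\le0$ and $v=\sin(\pi s/2M)$ on $[0,M]$, followed by an arbitrarily slow descent to zero. This gives $\gamma_l(\rho)\le\pi^2/(4M^2)+O(M^{-3})$.

Conversely, $\int v'^2\le\mathcal E(u)$, and $\int_{-\infty}^1v^2\le C\mathcal E(u)$ because $\gamma_l(e)>0$. Hence $v(0)^2\le C\mathcal E(u)$. Wirtinger's inequality then gives
$$
\|v\|_{L^2(0,M)}\le(C\sqrt M+2M/\pi)\,\mathcal E(u)^{1/2},
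$$
which yields the matching lower bound. ∎

### A.5. Proof of Theorem 4.2

Put $\epsilon=n^{-1/2}$ for $l=1$ and $\epsilon=1/\log n$ for $l=2$, so that $c_n\asymp\epsilon/n$. Let $\tau_1=1/(2\pi)$ and $\tau_2=1/(16\pi)$. Part (b) is equivalent to
$$
\mathcal G_n(\{0\})\sim\tau_l\,c_n\{\log(1/\epsilon)\}^{l/2}.
$$

We use the solution of Turán's extremal problem for the ball (Siegel, 1935; Gorbachev, 2001; Kolountzakis and Révész, 2003, Section 3), in the following form. If $F\ge0$ is continuous and integrable on $\mathbb R^l$, and $\hat F(\xi)=\int e^{-i\xi'x}F(x)\,dx$ vanishes for $|\xi|>B$, then
$$
F(0)\le\tau_lB^l\int F.\tag{A.9}
$$
Equality holds for the square of the Fourier transform of the indicator of the ball of radius $B/2$.

The connection formulas for ${}_2F_1$ at $1$ describe $U_0$ near the origin. For $l=1$, it is a smooth function of $|\omega|\in[0,\infty)$, with
$$
-\frac{U_0'(0+)}{U_0(0)}=c_0:=\frac{2\Gamma(3/4)^2}{\Gamma(1/4)^2}=\frac{4\pi^2}{\Gamma(1/4)^4}.
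$$
For $l=2$, $U_0=(2/\pi)\log(4/|\omega|)+O(|\omega|^2\log(1/|\omega|))$, and the expansion may be differentiated. In this notation,
$$
c_n\sim\frac{m\det L}{\nu^2}\times\begin{cases}2c_0,&l=1,\\ 4\pi/\log n,&l=2.\end{cases}\tag{A.10}
$$
Fix a small $\delta>0$.

**Step 1: the upper bound in (a).** For $l=1$, integration by parts gives $\mathcal E(U_0)=2c_0U_0(0)^2$. Round the corner of $U_0$ on a short interval, multiply by $(1+\omega^2)^{-\delta'}$ with small $\delta'$, and normalize. This gives a fixed function $u$ of $\omega$ with $u(0)=1$ and $\mathcal E(u)\le2c_0(1+\delta)$. It satisfies the hypotheses of Proposition 3.1 with $R=\sqrt n$ and $\mathcal N_n\asymp c_n$.

For $l=2$, put $M=\frac12(1-\delta)\log n$. Let $v$ be the convolution of a fixed smooth compactly supported probability density with the function
$$
1\quad(s\le-M),\qquad \frac{1-s}{1+M}\quad(-M\le s\le0),\qquad \frac{e^{-2s}}{1+M}\quad(s\ge0).
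$$
Then $|v'|+|v''|\le Cv$. Hence $u=v(\log|\omega|)$ satisfies the derivative bounds with $R=n^{\delta/2}$. Moreover, $\mathcal N_n\le Cn^{-1}\log n$ and
$$
\mathcal E(u)=2\pi\int\{v'^2+e^{2s}(v+v')^2\}\,ds\sim2\pi/M .
$$

In both cases (A.10) gives $cc_n\le\mathcal E_n(u)\le(1+2\delta)c_n$ for large $n$, and $u\to1$ uniformly on $|x|\le\sqrt R$. By Proposition 3.1, every minimax rule $q(t\mid z)$ satisfies
$$
\int_{|x|\le\sqrt R}G\,dx\le(1+3\delta)c_n\tag{A.11}
$$
for large $n$. This proves the upper bound in (a).

**Step 2: the upper bound in (b).** Put $B^2=(1+\delta)\log(1/\epsilon)$. Let $\Xi$ be a real even Schwartz function whose Fourier transform is one for $|\xi|\le1$ and zero for $|\xi|\ge1+\delta$. Write $\Xi_B(x)=B^l\Xi(Bx)$. For $|x_0|\le1$ take
$$
w_1=\pm\epsilon^{-\delta/8}\{\text{unit mass at }x_0-\Xi_B(x-x_0)\,dx\}.
$$
The Fourier transform of $w_1*\phi_P$ vanishes for $|\xi|\le B$. Each Schwartz seminorm of $w_1*\phi_P$ is therefore at most
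$$
C\epsilon^{-\delta/8}B^Ce^{-(1-C/n)B^2/2}\le C\epsilon^{1/2+\delta/4}.
$$
Proposition 3.1 applies with $\varsigma=\epsilon^{1/2+\delta/4}$ and the function $u$ of Step 1. Since $\int Gu^2\ge0$ and both signs of $w_1$ are allowed,
$$
|G(x_0)-\Xi_B*G(x_0)|\le C\epsilon^{\delta/8}c_n\qquad(|x_0|\le1).\tag{A.12}
$$

Take any sequence of minimax rules $q(t\mid z)$, and put $F_n(x)=G(x/B)/(B^lc_n)$. By (A.11), every subsequence has a further subsequence along which the measures $F_n1\{|x|\le B\sqrt R\}dx$ converge vaguely. The limit $\Pi$ has mass at most $1+3\delta$.

We have $0\le F_n\le n^2$, the function $\Xi$ decays rapidly, and $R$ is a power of $n$. Hence $\Xi*F_n\to F:=\Xi*\Pi$ pointwise and boundedly on compact sets. By (A.12), $F_n\to F$ in the same sense, so $\Pi=F\,dx$.

Thus $F$ is nonnegative, continuous and integrable, and $\hat F$ vanishes for $|\xi|>1+\delta$. By (A.9),
$$
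\limsup_n\frac{G(0)}{B^lc_n}\le\tau_l(1+\delta)^l(1+3\delta).
$$
Letting $\delta\to0$ proves the upper bound in (b).

**Step 3: a gain of total size $c_n$.** Put $\|z\|=\sqrt n\,|L^{-1}z|$, which converges to a fixed norm. With $U=U_0$, define
$$
\chi=\frac{\|z\|^l}{(1+\|z\|^2)^{l/2}},\qquad (f_0,h_0)=\chi\,(f_U,h_U),
$$
and
$$
H=\begin{cases}\epsilon\langle z\rangle^{-3}+(\sqrt n+|z|)^{-2},&l=1,\\ \epsilon\langle z\rangle^{-4}+\epsilon^2\langle z\rangle^{-2},&l=2.\end{cases}
$$
The expansions of $U_0$ at zero and infinity give $|h_U|\le Cn(\sqrt n+|z|)^{-2}$ and the following estimates for $z\ne0$:

- For $l=1$, $|f_U|\asymp(\sqrt n+|z|)^{-1}$, $|\nabla f_U|\le C(\sqrt n+|z|)^{-2}$ and $|\nabla h_U|\le Cn(\sqrt n+|z|)^{-3}$.
- For $l=2$, $|f_U|\asymp\{|z|\log(2+\sqrt n/|z|)\}^{-1}$, $|\nabla f_U|\le C|z|^{-2}$ and $|\nabla h_U|\le Cn|z|^{-1}(\sqrt n+|z|)^{-2}$.

Also $|\nabla\chi|\asymp|z|^{l-1}\langle z\rangle^{-l-2}$. It follows that $f_0,h_0$ are bounded and Lipschitz, and that they satisfy (3.2).

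Away from the origin, $\mathcal A_U=\mathcal Q_U$ by (3.3). The product rule gives
$$
\mathcal A(f_0,h_0)=\chi\mathcal Q_U+\Lambda_n+\frac m{2\nu^2}h_U\,z'\nabla\chi,\qquad
\Lambda_n=-\frac m{\nu^2}\nabla_\omega\chi'\,\nabla_\omega\log U_0\ge0 .\tag{A.13}
$$
The third term is $O(n^{-2}\langle z\rangle^{-2})=o(H/n)$.

The estimates for $|f_U|$ show that $\Lambda_n+\chi\mathcal Q_U\ge cH/n$ for $|z|\ge1$. The event $\{|z|\ge1,\ |\zeta|\le3,\ 1/2\le r\le2\}$ has probability bounded below uniformly in $x$. Therefore
$$
E[(\Lambda_n+\chi\mathcal Q_U)(z)]\ge cH(x)/n\qquad\text{for all }x.\tag{A.14}
$$

For fixed $z\neq0$, the quantity $-U_0'/U_0$ is asymptotic to $c_0$ when $l=1$, and to $2\sqrt n/(\|z\|\log n)$ when $l=2$. The radial profile of $\chi$ increases from zero to one. By (A.10), $\Lambda_n/c_n$ therefore converges uniformly on compact subsets of $\mathbb R^l\setminus\{0\}$ to a positive continuous probability density.

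We can thus fix a nonnegative $\psi\in C_c^\infty(\mathbb R^l\setminus\{0\})$ such that, for large $n$,
$$
\int\psi=1-4\delta,\qquad c_n\psi\le(1-2\delta)\Lambda_n .\tag{A.15}
$$

**Step 4: concentrating the gain.** Now put $B^2=(1-\delta)\log(1/\epsilon)$. Smoothing the indicator in the equality case of (A.9) gives a Schwartz probability density $\varphi$ with $\hat\varphi$ supported in the unit ball and $\varphi(0)\ge(1-\delta)\tau_l$.

For part (b), let $\varphi_n(x)=B^l\varphi(Bx)$. For part (a), let $\varphi_n$ be the convolution of this function with the uniform density on $\{|x|\le a+\delta\}$.

Let $\tilde\varphi_n$ have Fourier transform $e^{|\xi|^2/2}\hat\varphi_n(\xi)$. Then $\tilde\varphi_n*\phi=\varphi_n$ and $\int\tilde\varphi_n=1$. Each Schwartz seminorm of $\tilde\varphi_n$ is at most $CB^Ce^{B^2/2}\le C\epsilon^{-1/2+\delta/4}$.

Every real Schwartz function $F$ with integral zero is the divergence of a Schwartz vector field depending linearly and continuously on $F$. To see this, take $\chi_0\in C_c^\infty$ equal to one near zero, and use the real part of the field with Fourier transform
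$$
-i\Big\{\chi_0(\xi)\int_0^1(\nabla\hat F)(s\xi)\,ds+(1-\chi_0(\xi))\frac{\xi\,\hat F(\xi)}{|\xi|^2}\Big\}.
$$
We can therefore choose $f_1$ with
$$
-\operatorname{div}(Df_1)=c_n\{(1-4\delta)\tilde\varphi_n-\psi\}
$$
and with every Schwartz seminorm $O(\epsilon^{1/2+\delta/4})$. In particular, $|\nabla f_1|+|f_1|^2\le C\epsilon^{-1/2}H\le Cn^{1/4}H$, and $\mathcal Q(f_1,0)=o(H/n)$.

Use the density (3.1) with
$$
f=(1-\delta)f_0+f_1,\qquad h=(1-\delta)h_0 .
$$
This pair satisfies (3.2). Since $\mathcal Q$ is a nonnegative quadratic form and $\chi^2\le\chi$,
$$
\mathcal Q(f,h)\le(1-\delta)(1-\delta/2)\chi\mathcal Q_U+(2/\delta)\mathcal Q(f_1,0).
$$
Combining this with (A.13) and (A.15) gives
$$
\mathcal A(f,h)-\mathcal Q(f,h)\ge(1-4\delta)c_n\tilde\varphi_n+\frac\delta4(\Lambda_n+\chi\mathcal Q_U)-o(H/n).
$$
The seminorm bounds and $\|r-1\|_4=O(n^{-1/2})$ give
$$
c_n\big|E\tilde\varphi_n(z)-E\tilde\varphi_n(x+\zeta)\big|\le Cc_nn^{-1/2}\epsilon^{-1/2}\langle x\rangle^{-l-2}=o(H(x)/n),
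$$
and $E\tilde\varphi_n(x+\zeta)=\varphi_n(x)$.

By (A.14), the middle term in the lower bound for $\mathcal A-\mathcal Q$ absorbs all these errors, together with the remainder in Proposition 3.2. Hence, for all large $n$,
$$
G(x)\ge(1-4\delta)\,c_n\varphi_n(x)\ge0\qquad\text{for every }x\in\mathbb R^l .
$$
The rule is therefore minimax.

In part (a), $\varphi_n\to1/\operatorname{vol}\{|x|\le a+\delta\}$ uniformly on $K$. In part (b), $\varphi_n(0)\ge(1-\delta)\tau_lB^l$. Letting $\delta\to0$ proves both lower bounds. ∎

## References

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Boisbunon, A. and Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. *Biometrika* **101**, 733–740.

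Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* **36**, 1156–1170.

Corcuera, J. M. and Giummolè, F. (1999). A generalized Bayes rule for prediction. *Scand. J. Statist.* **26**, 265–279.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34**, 78–91.

Gorbachev, D. V. (2001). An extremal problem for periodic functions with supports in the ball. *Math. Notes* **69**, 313–319.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**, 396–407.

Kato, K. (2009). Improved prediction for a multivariate normal distribution with unknown mean and variance. *Ann. Inst. Statist. Math.* **61**, 531–542.

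Kolountzakis, M. N. and Révész, Sz. Gy. (2003). On a problem of Turán about positive definite functions. *Proc. Amer. Math. Soc.* **131**, 3423–3430.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* **88**, 859–864.

Komaki, F. (2006). Shrinkage priors for Bayesian prediction. *Ann. Statist.* **34**, 808–819.

Komaki, F. (2007). Bayesian prediction based on a class of shrinkage priors for location-scale models. *Ann. Inst. Statist. Math.* **59**, 135–146.

Levit, B. Ya. (1982). Minimax estimation and positive solutions of elliptic equations. *Theory Probab. Appl.* **27**, 563–586.

Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* **50**, 2708–2726.

Maruyama, Y. and Ohnishi, T. (2016). Harmonic Bayesian prediction under α-divergence. arXiv:1605.05899.

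Maruyama, Y. and Strawderman, W. E. (2012). Bayesian predictive densities for linear regression models under α-divergence loss: some results and open problems. *IMS Collections* **8**, 42–56. arXiv:1002.3786.

Rukhin, A. L. (1987). How much better are better estimators of a normal variance. *J. Amer. Statist. Assoc.* **82**, 925–928.

Siegel, C. L. (1935). Über Gitterpunkte in convexen Körpern und ein damit zusammenhängendes Extremalproblem. *Acta Math.* **65**, 307–323.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* **16**, 155–160.
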